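# Converse theorems for the indirect estimation of extremiles in heteroscedastic regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intermediate extremile can be estimated directly, by weighted least squares, or indirectly, from an empirical quantile and the Hill estimator. The indirect method is usually justified by assuming regular variation. We ask what agreement of the two methods implies about the tail. The regression noise is assumed only to be integrable and unbounded above, with a population Hill index whose upper limit is below one. For uniformly consistent residuals and any intermediate sequence with $k_{n+1}/k_n\to1$, the two estimators are asymptotically equivalent if and only if the tail is locally Pareto, with an index that need not converge. If their population gap satisfies a Dini condition, the tail quantile function is regularly varying, with some index $\gamma$. If the gap has constant sign and is regularly varying with index $\rho\in(-1,0)$, the classical second-order condition follows, provided $\gamma$ differs from a single number $\gamma_*\approx0.349$. At $\gamma_*$, a gap of order $t^\rho$ forces a Pareto approximation of order $t^{\rho/2}$, and this is sharp.

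*Keywords:* Extremiles; Heteroscedastic regression; Hill estimator; Mercerian theorem; Second-order condition

## 1. Introduction

Insurers and financial institutions summarize the risk of a large loss by a number attached to a level $\tau$ close to one. The quantile $q_\tau$ is the usual choice. Daouia et al. (2019) proposed the extremile as a coherent alternative. For $\tau\ge1/2$ it is

$$\xi_\tau=\int_0^1q_p\,rp^{r-1}\,dp,\qquad r=r(\tau)=\frac{\log(1/2)}{\log\tau}.\tag{1}$$

When $r$ is an integer, $\xi_\tau$ is the mean of the largest of $r$ independent losses and $q_\tau$ is its median. If the tail quantile function $U(t)=q_{1-1/t}$ is regularly varying with index $\gamma\in(0,1)$, Daouia et al. (2019) show that

$$\xi_\tau/q_\tau\to g(\gamma):=\Gamma(1-\gamma)(\log2)^\gamma,\qquad\tau\uparrow1.\tag{2}$$

Chen et al. (2023) build two estimators from the residuals of a heteroscedastic regression. The direct one is an empirical version of (1). The indirect one inserts an empirical quantile and a tail index estimator into (2). They analyse both under a second-order condition and compare them by simulation. Residual-based estimators of expectiles (Girard et al., 2021) and of expected shortfall (Chaouch and Bouchentouf, 2026) are studied under the same kind of assumption.

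Only the indirect construction uses the shape of the tail, so it is natural to read agreement between the two estimators as evidence about that shape. This paper determines what such agreement proves.

The closest earlier results are of two kinds. Mason (1982) showed that convergence of the Hill estimator to a positive constant characterizes regular variation. Geluk et al. (1997) related its asymptotic normality to second-order regular variation under a von Mises condition. On the analytic side, the Mercerian theorems of Drasin (1968) and Drasin and Shea (1976) derive regular variation from the convergence of ratios like the one in (2); see Bingham et al. (1987, Chapter 5). All these results concern a tail index or a ratio that has a limit. Agreement of the two estimators provides no such limit, because the Hill estimator and $\xi_\tau/q_\tau$ could oscillate together. It leads to a nonlinear equation, for which we know of no earlier converse theorem.

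Under the mild Condition $\mathcal C_0$ below, we make three contributions. First, we show that the population versions of the two estimators agree asymptotically exactly when the tail is locally Pareto. Second, we show that a rate of agreement yields regular variation and, away from one exceptional index, a Pareto approximation at the same rate. Third, we obtain necessary and sufficient conditions for the residual-based indirect estimator to be consistent and, again away from that index, to be $\sqrt k$-consistent for $k=\lfloor n^\theta\rfloor$, $\theta\le2/3$.

Section 2 introduces the model. Sections 3 and 4 state the population and statistical results. Section 5 gives examples and Section 6 concludes. Lemmas and proofs are in the appendices.

## 2. Direct and indirect extremiles in the regression model

Consider observations

$$Y_i=m(\boldsymbol X_i)+\sigma(\boldsymbol X_i)\varepsilon_i,\qquad\sigma>0,$$

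where the $\varepsilon_i$ are independent copies of $\varepsilon$, and $\varepsilon_i$ is independent of $\boldsymbol X_i$. From now on $q_\tau$, $\xi_\tau$ and $U$ refer to $\varepsilon$, and quantiles are left-continuous. The conditional extremile is $\xi_\tau(Y\mid\boldsymbol x)=m(\boldsymbol x)+\sigma(\boldsymbol x)\xi_\tau$.

Estimators $\bar m,\bar\sigma$ give residuals $\widehat\varepsilon_i=(Y_i-\bar m(\boldsymbol X_i))/\bar\sigma(\boldsymbol X_i)$. Following Girard et al. (2021) and Chen et al. (2023), we measure their accuracy by

$$\delta_n=\max_{1\le i\le n}\frac{|\widehat\varepsilon_i-\varepsilon_i|}{1+|\varepsilon_i|}.$$

Let $k=k_n$ be integers with $k\to\infty$ and $k/n\to0$. Put $\tau_n=1-k/n$ and $r=r(\tau_n)$. The direct and indirect estimators are

$$\widehat\xi^M_{\tau_n}=\frac{\sum_{i=1}^n(i/n)^{r-1}\widehat\varepsilon_{i,n}}{\sum_{i=1}^n(i/n)^{r-1}},\qquad\widehat\xi^Q_{\tau_n}=g(\widehat\gamma_k)\,\widehat\varepsilon_{n-k,n},$$

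where $\widehat\gamma_k=k^{-1}\sum_{i=1}^k\log(\widehat\varepsilon_{n-i+1,n}/\widehat\varepsilon_{n-k,n})$ is the estimator of Hill (1975). Under our assumptions, $\widehat\varepsilon_{n-k,n}>0$ and $\widehat\gamma_k<1$ with probability tending to one.

The population Hill index and the population gap between the two methods are

$$H(t)=\int_1^\infty\log\frac{U(ty)}{U(t)}\,\frac{dy}{y^2},\qquad\Delta(t)=\log\frac{g(H(t))\,U(t)}{\xi_{1-1/t}}.$$

## 3. Converse theorems for the population gap

We use the following conditions.

**Condition $\mathcal C_0$:** $\mathbb E|\varepsilon|<\infty$, $U(t)\to\infty$, and $\limsup_{t\to\infty}H(t)<1$.

**Condition $\mathcal C_{\rm loc}$:** For every $y>1$, $\ U(ty)U(t/y)/U(t)^2\to1$ as $t\to\infty$.

**Condition $\mathcal C_2(\gamma,\rho,A)$:** The function $A$ has eventually constant sign, tends to zero, and satisfies, for every $y>0$,

$$\lim_{t\to\infty}\frac1{A(t)}\left(\frac{U(ty)}{U(t)}-y^\gamma\right)=y^\gamma\frac{y^\rho-1}{\rho}.$$

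Condition $\mathcal C_0$ keeps $H$ away from the pole of $g$. It requires neither continuity nor regular variation, and it holds for every integrable law with tail index in $(0,1)$. We call a tail satisfying $\mathcal C_{\rm loc}$ *locally Pareto*.

### 3.1. First-order behaviour

**Theorem 3.1.** *Under $\mathcal C_0$, the following are equivalent.*

(i) *$\Delta(t)\to0$ as $t\to\infty$.*

(ii) *$\Delta(t_n)\to0$ for some sequence $t_n\to\infty$ with $t_{n+1}/t_n\to1$.*

(iii) *$\mathcal C_{\rm loc}$ holds.*

(iv) *$U(ty)/U(t)-y^{H(t)}\to0$ as $t\to\infty$, locally uniformly in $y>0$.*

**Remark 1.** The main implication is from (ii) to (iv). It says that a persistent departure from the Pareto shape cannot be offset at all levels by the corresponding movement of the Hill index. The index itself may still drift. The next result shows that a drift leaves a non-summable gap.

**Theorem 3.2.** *Suppose that $\mathcal C_0$ holds and*

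$$\int^\infty\sup_{y\ge t}|\Delta(y)|\,\frac{dt}t<\infty.\tag{3}$$

*Then $H(t)$ converges to some $\gamma\in[0,1)$, and $U$ is regularly varying with index $\gamma$.*

**Remark 2.** A gap of order $(\log t)^{-1-c}$, $c>0$, therefore implies regular variation. A gap of order $(\log t)^{-1}$ does not; see Section 5.

### 3.2. Second-order behaviour

Let $\psi$ be the digamma function and put $\eta(\gamma)=g'(\gamma)/g(\gamma)=-\psi(1-\gamma)+\log\log2$. On $[0,1)$ this function increases strictly from about $0.211$ to infinity. Define $\gamma_*$ by

$$\eta(\gamma_*)=1,\qquad\gamma_*\approx0.349.$$

**Theorem 3.3.** *Suppose that $\mathcal C_0$ holds. Let $a>0$ be regularly varying with index $\rho\in(-1,0)$, or let $a(t)=1/t$ and $\rho=-1$.*

(i) *If $\Delta=O(a)$, there are $C_U>0$ and $\gamma\in(0,1)$ such that*

$$\frac{U(t)}{C_Ut^\gamma}-1=\begin{cases}O(a(t)),&\gamma\ne\gamma_*,\\ O(\sqrt{a(t)}),&\gamma=\gamma_*.\end{cases}$$

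(ii) *If $U(t)=C_Ut^\gamma(1+O(a(t)))$ for some $C_U>0$ and $\gamma\in(0,1)$, then $\Delta=O(a)$.*

(iii) *For each $\rho\in[-1,0)$ there is a continuous law satisfying $\mathcal C_0$ for which $\Delta(t)=O(t^\rho)$ and*

$$0<\limsup_{t\to\infty}t^{-\rho/2}\,|t^{-\gamma_*}U(t)-1|<\infty.$$

**Remark 3.** The exceptional index has a simple meaning. Raise the logarithm of the threshold by a small amount $h$, leaving the larger observations fixed. The Hill estimator falls by $h$, so the logarithm of the indirect estimator changes by about $(1-\eta(\gamma))h$. At $\gamma_*$ the two effects cancel to first order.

For $\gamma\in(0,1)$ and $\rho<0$, put

$$B(\gamma,\rho)=\frac{\eta(\gamma)}{1-\rho}-\frac{g(\gamma+\rho)-g(\gamma)}{\rho\,g(\gamma)}.$$

**Theorem 3.4.** *The constant $B(\gamma,\rho)$ is strictly positive. Moreover, suppose that $\mathcal C_0$ holds and $\rho\in(-1,0)$.*

(i) *If $\mathcal C_2(\gamma,\rho,A)$ holds with $\gamma\in(0,1)$, then $\Delta(t)\sim B(\gamma,\rho)A(t)$.*

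(ii) *Suppose that $\Delta$ has eventually constant sign and $|\Delta|$ is regularly varying with index $\rho$. Then $H(t)\to\gamma\in(0,1)$. If $\gamma\ne\gamma_*$, then $\mathcal C_2(\gamma,\rho,A)$ holds with $A=\Delta/B(\gamma,\rho)$.*

**Remark 4.** Part (i) is the known direction: it follows from Proposition 4 of Daouia et al. (2019) and the usual bias of the Hill estimator. The converse (ii) is our result. Positivity of $B$ shows that, with the Hill estimator, the two bias terms of order $A$ in Theorem 3.2 of Chen et al. (2023) never cancel when $\rho<0$. We stop at $\rho=-1$ because the expansion of $\xi_\tau/q_\tau$ also contains a term of order $1-\tau$.

## 4. Necessary and sufficient conditions for indirect estimation

### 4.1. Consistency

**Theorem 4.1.** *Suppose that $\mathcal C_0$ holds and $\delta_n\xrightarrow{\mathbb P}0$. Let $k_n\to\infty$, $k_n/n\to0$ and $k_{n+1}/k_n\to1$. Then $\widehat\xi^M_{\tau_n}/\xi_{\tau_n}\xrightarrow{\mathbb P}1$, and*

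$$\frac{\widehat\xi^Q_{\tau_n}}{\widehat\xi^M_{\tau_n}}\xrightarrow{\mathbb P}1\quad\Longleftrightarrow\quad\frac{\widehat\xi^Q_{\tau_n}}{\xi_{\tau_n}}\xrightarrow{\mathbb P}1\quad\Longleftrightarrow\quad\mathcal C_{\rm loc}.$$

### 4.2. Rate of convergence

**Theorem 4.2.** *Suppose that $\mathcal C_0$ holds and $\gamma_*$ is not a limit point of $H(t)$ as $t\to\infty$. Let $k=\lfloor n^\theta\rfloor$ with $0<\theta\le2/3$, put $\rho=-\theta/(2-2\theta)$, and assume $\sqrt k\,\delta_n=O_{\mathbb P}(1)$. Then*

$$\sqrt k\left(\widehat\xi^Q_{\tau_n}/\xi_{\tau_n}-1\right)=O_{\mathbb P}(1)\tag{4}$$

*if and only if $U(t)=C_Ut^\gamma(1+O(t^\rho))$ for some $C_U>0$ and $\gamma\in(0,1)$. The equivalence fails if the assumption on $\gamma_*$ is dropped.*

**Remark 5.** The range $\theta\le2/3$ is the one allowed by the requirement that $(1-\tau_n)\sqrt{n(1-\tau_n)}$ converge, in condition (9) of Chen et al. (2023). In this range a tail expansion of the type used by Hall (1982) is necessary for the usual rate, although regular variation was not assumed.

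### 4.3. Conditional extremiles

**Corollary 4.1.** *Replace each estimator $\widehat\xi_{\tau_n}$ by $\bar m(\boldsymbol x)+\bar\sigma(\boldsymbol x)\widehat\xi_{\tau_n}$, and replace $\xi_{\tau_n}$ by $\xi_{\tau_n}(Y\mid\boldsymbol x)$. Theorem 4.1 remains true if $\bar m(\boldsymbol x)$ and $\bar\sigma(\boldsymbol x)$ are consistent. Theorem 4.2 remains true if they are $\sqrt k$-consistent.*

## 5. Examples

In both examples only the right tail is prescribed. The rest of the law is arbitrary, subject to integrability.

**A drifting index.** For large $x$ let

$$v(x):=\log U(e^x)=\int_1^x(0.3+0.1\sin\log y)\,dy.$$

Extend $v$ to the left as a constant, as in Appendix A. Then $|v(x+s)-v(x)-sv'(x)|\le Cs^2/x$ for all $s$ and all large $x$. Integration and Lemma A.1 give

$$H(e^x)=v'(x)+O(1/x),\qquad\xi_{1-e^{-x}}/U(e^x)=g(v'(x))+O(1/x).$$

Hence $\Delta(t)=O(1/\log t)$, and the indirect estimator is consistent in the setting of Theorem 4.1. Yet the limit points of $H$ fill $[0.2,0.4]$, so $U$ is not regularly varying.

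**A log-periodic tail.** Let $U(t)=t^\gamma\exp(c\sin\log t)$, with $0<c<\gamma$ and $\gamma+c<1$. Condition $\mathcal C_0$ holds and $\mathcal C_{\rm loc}$ fails. For every sequence $k_n$ allowed in Theorem 4.1, the direct estimator is consistent and the indirect one is not.

## 6. Conclusion

Under $\mathcal C_0$, agreement between the direct and indirect extremiles characterizes locally Pareto tails. Faster agreement yields regular variation and, apart from the index $\gamma_*$, the second-order behaviour that is normally assumed. The results concern the ordinary Hill estimator at intermediate levels. We have not treated bias-reduced tail index estimators or finite-sample performance.

## Appendix A. Auxiliary lemmas

The lemmas turn the equation $\Delta=0$ into a nonlocal equation with a maximum principle. We borrow three techniques: touching by test functions from viscosity theory (Crandall et al., 1992), the convex envelope estimate for nonlocal equations (Caffarelli and Silvestre, 2009), and rescaling by contradiction (Simon, 1997). No theorem from these papers is needed.

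Fix $\bar\gamma\in(\limsup H,1)$ and put $L=\log2$, $\lambda=(1-\bar\gamma)/2$,

$$\kappa(s)=Le^{-s}\exp(-Le^{-s}),\qquad G(\gamma)=\log g(\gamma)-\gamma.$$

Then $\int e^{zs}\kappa(s)\,ds=g(z)$ for $\operatorname{Re}z<1$, and $\int_0^\infty\kappa=1/2$. Also $G''>0$, and $G'=\eta-1$ vanishes only at $\gamma_*$. The positive constants $C,c$ may change from line to line. In Lemmas A.2 and A.4 they depend only on $\bar\gamma$.

Let $\mathcal U$ be the set of Lipschitz functions $u$ on $\mathbb R$ such that $0\le u'\le\bar\gamma$ and $v=u-u'$ is nondecreasing. Such a function has one-sided derivatives $u'_-\ge u'_+$ everywhere, and we take $u'=u'_-$. Define

$$Nu(x)=\log\int e^{v(x+s)}\kappa(s)\,ds,\qquad\mathcal Gu=u+G(u')-Nu.$$

The operator $\mathcal G$ commutes with translations and is unchanged by adding a constant to $u$. It vanishes on every affine $\ell\in\mathcal U$. Since

$$0\le v(x+s)-v(x)\le\bar\gamma(s+1),\qquad s\ge0,\tag{5}$$

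the functions $Nu-v$ and $\mathcal Gu$ are uniformly bounded.

By the Arzelà–Ascoli and Helly theorems, any sequence $u_j\in\mathcal U$ with $u_j(0)=0$ has a subsequence converging locally uniformly to some $u_\infty\in\mathcal U$. Along it, monotonicity and dominated convergence give $Nu_j(s_j)\to Nu_\infty(s)$ whenever $s_j\to s$. If $u_\infty'$ is continuous at $s$, then also

$$u_j'(s_j)\to u_\infty'(s),\qquad\mathcal Gu_j(s_j)\to\mathcal Gu_\infty(s).\tag{6}$$

For a law satisfying $\mathcal C_0$, choose $x_0\ge1$ with $U(e^{x_0})>0$ and $H(e^x)\le\bar\gamma$ for $x\ge x_0$. Set

$$v(x)=\log U(e^{x\vee x_0}),\qquad u(x)=\int_0^\infty e^{-s}v(x+s)\,ds.\tag{7}$$

**Lemma A.1.** *The function $u$ in (7) belongs to $\mathcal U$, and $u'(x)=H(e^x)$ for $x\ge x_0$. As $x\to\infty$,*

$$\log\xi_{1-e^{-x}}=Nu(x)+O(e^{-x}),\qquad\Delta(e^x)=\mathcal Gu(x)+O(e^{-x}).$$

**Proof.** We have $u'=u-v$. This equals $H(e^x)$ for $x\ge x_0$ and $e^{x-x_0}H(e^{x_0})$ otherwise, so $u\in\mathcal U$.

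Put $t=e^x$. Then $r=r(1-1/t)=Lt+O(1)$, and

$$\xi_{1-1/t}=\int_0^1U(1/p)\,r(1-p)^{r-1}dp,\qquad e^{Nu(x)}=\int_0^\infty e^{v(-\log p)}Lte^{-Ltp}dp.$$

In both integrals the part $p>e^{-x_0}$ is exponentially small in $t$, because $\mathbb E|\varepsilon|<\infty$. For the remaining $p$,

$$|r(1-p)^{r-1}-Lte^{-Ltp}|\le C(1+tp)^2e^{-Ltp},$$

and (5) gives $U(1/p)\le CU(t)\max\{1,(tp)^{-\bar\gamma}\}$. The integrals therefore differ by $O(U(t)/t)$. Since $e^{Nu(x)}\ge U(t)/2$, the first expansion follows. The second follows from $v+\log g(u')=u+G(u')$. □

For large $x$, $u(x)$ is the expected shortfall of the logarithm of the noise. The next lemma is a quantitative form of the familiar fact that spectral risk measures respect the increasing convex order.

**Lemma A.2.** *Let $u_0,u_1\in\mathcal U$ and $d=u_1-u_0$. For every $x$ there is a probability measure $\Pi_x$ such that*

$$Nu_1(x)-Nu_0(x)=\int d(x+s)\,\Pi_x(ds),$$

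$$|(Nu_1-Nu_0)'(x)|\le C\int|d(x+s)|(1+e^{-s})\,\Pi_x(ds),$$

$$\Pi_x(ds)\ge ce^{-2|s|}\kappa(s)\,ds,\qquad\int(e^{\lambda s}+e^{-4s})\,\Pi_x(ds)\le C.$$

*Moreover, $|(Nu)'|\le C$ for every $u\in\mathcal U$.*

**Proof.** For $\theta\in[0,1]$ let $u_\theta=u_0+\theta d\in\mathcal U$ and $v_\theta=u_\theta-u_\theta'$. Consider the probability density

$$p_\theta(s)=\exp\{v_\theta(x+s)-Nu_\theta(x)\}\,\kappa(s).$$

By (5), $ce^{-|s|}\kappa\le p_\theta\le Ce^{\bar\gamma s_+}\kappa$. Both $v_\theta$ and $e^s\kappa(s)$ are nondecreasing. Let $\Pi_{x,\theta}$ be $e^{-s}$ times the Stieltjes measure of the nondecreasing function $e^sp_\theta(s)$. Since $\kappa+\kappa'=Le^{-s}\kappa$,

$$\Pi_{x,\theta}(ds)\ge Le^{-s}p_\theta(s)\,ds.\tag{8}$$

For locally Lipschitz $f$ with $|f|+|f'|\le C(e^{\lambda s}+e^{-4s})$, integration by parts gives

$$\int f(s)\,\Pi_{x,\theta}(ds)=\int(f-f')\,p_\theta\,ds.\tag{9}$$

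Taking $f=1$, $e^{\lambda s}$ and $e^{-4s}$ shows that the mass is one and proves the moment bound. Taking $f=d(x+\cdot)$, the right side is $\partial_\theta Nu_\theta(x)$. Thus $\Pi_x=\int_0^1\Pi_{x,\theta}\,d\theta$ gives the representation, and (8) gives its lower bound.

Differentiating the kernel gives $(Nu_\theta)'(x)=1-L\int e^{-s}p_\theta\,ds$, which is bounded. With $\zeta(s)=e^{-s}-\int e^{-y}p_\theta(y)\,dy$ and $f=d(x+\cdot)$, formula (9) applied to $f\zeta$ yields

$$\partial_\theta\int e^{-s}p_\theta\,ds=\int(f-f')\zeta p_\theta\,ds=\int f\zeta\,\Pi_{x,\theta}(ds)-\int fe^{-s}p_\theta\,ds.$$

Use (8) and integrate over $\theta$ to obtain the derivative bound. □

**Lemma A.3.** (a) *Let $u\in\mathcal U$ and let $\phi$ be differentiable. At a local maximum $x$ of $u-\phi$,*

$$u(x)+G(\phi'(x))-Nu(x)\le\max\{\mathcal Gu(x),\mathcal Gu(x+)\}.$$

*At a local minimum, the left side equals $\mathcal Gu(x)$.*

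(b) *If $u_0,u_1\in\mathcal U$ satisfy $\mathcal Gu_0=\mathcal Gu_1=0$ almost everywhere and $u_1-u_0$ attains its supremum, then $u_1-u_0$ is constant.*

**Proof.** (a) At a maximum, $u'_+\le\phi'\le u'_-$, and $G$ is convex. At a minimum, $u'_-\le\phi'\le u'_+\le u'_-$, so the three derivatives coincide.

(b) Taking one-sided limits, $G(u'_{i,\pm})=Nu_i-u_i$ everywhere. At a maximum point $x$ of $d=u_1-u_0$ we have $u'_{1,+}\le u'_{0,+}\le u'_{0,-}\le u'_{1,-}$. Convexity gives $Nu_0-u_0\le Nu_1-u_1$ at $x$, that is, $d(x)\le\int d(x+s)\,\Pi_x(ds)$. The measure $\Pi_x$ has full support, so $d$ is constant. □

**Lemma A.4.** *Let $u\in\mathcal U$ and $e_j=\sup_{[j,j+2]}|\mathcal Gu|$ for $j\in\mathbb Z$. For $x\le x'$ and $R>0$,*

$$\big|\{u(x+R)-u(x)\}-\{u(x'+R)-u(x')\}\big|\le C(1+RS),\qquad S=\sum_{j\ge x-1}e_j.$$

**Proof.** Let $\ell$ be the chord of $u$ over $I=[x,x'+R]$, and let $\varrho(y)$ be the distance from $y$ to the endpoints of $I$. It suffices to prove $|u-\ell|\le C(1+S\varrho)$ on $I$ and to apply this at $x+R$ and $x'$.

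Let $\underline u$ be the greatest convex minorant of $u$ on $I$. Its second derivative $\mu$, a measure on the interior of $I$, has mass at most one and is carried by the contact set $\{u=\underline u\}$.

Take a contact point $y\in[j,j+1]$ with $\varrho(y)\ge3$, and a supporting line $\ell_y$ of $\underline u$ at $y$. The function $d=u-\ell_y$ satisfies $d\ge\underline u-\ell_y\ge0$ on $I$, and $|d(y+s)|\le|s|$ for all $s$. Lemmas A.2 and A.3(a) give

$$\int d(y+s)\,\Pi_y(ds)=Nu(y)-N\ell_y(y)\le e_j.$$

The range $|s|>\varrho(y)$ contributes at least $-Ce^{-\lambda\varrho(y)/2}$. By convexity and the lower bound on $\Pi_y$,

$$2\mu([y-1,y+1])\le\int_{-3}^3(\underline u-\ell_y)(y+s)\,ds\le C\big(e_j+e^{-\lambda\varrho(y)/2}\big).$$

Write $\varrho_j$ for the maximum of $\varrho$ on $[j,j+1]\cap I$. We obtain

$$\mu([j,j+1])\le C(e_j+e^{-\lambda\varrho_j/2}),$$

the bound being trivial if $\varrho_j<4$ or the interval contains no contact point. The Green function of $I$ at $(y,y')$ is at most $\varrho(y)\wedge\varrho(y')$. Hence, for every $y\in I$,

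$$\ell(y)-u(y)\le\ell(y)-\underline u(y)\le\int\{\varrho(y)\wedge\varrho(y')\}\,\mu(dy')\le C(1+S\varrho(y)).$$

For $u-\ell$, use the least concave majorant. At its contact points $d\le0$ on $I$, and the maximum case of Lemma A.3(a) gives $-\int d(y+s)\,\Pi_y(ds)\le e_j$. The rest is unchanged. □

**Lemma A.5.** *If $u\in\mathcal U$ and $\mathcal Gu=0$ almost everywhere, then $u$ is affine.*

**Proof.** Let $M_+$ and $M_-$ be the supremum and infimum of $u(x+1)-u(x)$. Choose $x_j$ along which $M_+$ is approached, and pass to a limit $u_\infty$ of $u(x_j+\cdot)-u(x_j)$. By (6), $\mathcal Gu_\infty=0$ almost everywhere. The function $u_\infty(\cdot+1)-u_\infty$ attains its supremum $M_+$ at zero, so it is constant by Lemma A.3(b). Therefore $u(x_j+R)-u(x_j)\to RM_+$ for every positive integer $R$.

In the same way, increments of length $R$ approach $RM_-$ along another sequence. Lemma A.4 with $S=0$ gives $R(M_+-M_-)\le C$ for all $R$, so $M_+=M_-$. Thus $u(x)-M_+x$ is periodic and attains its supremum. It is constant by Lemma A.3(b). □

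We next linearize $\mathcal G$ at an affine function of slope $\gamma\in[0,\bar\gamma]$. Put

$$p(s)=e^{\gamma s}\kappa(s)/g(\gamma),\qquad\pi_\gamma=p+p'=(\gamma+Le^{-s})\,p.$$

The probability density $\pi_\gamma$ has moment generating function $(1-z)g(\gamma+z)/g(\gamma)$ and mean $G'(\gamma)$. Define

$$\mathcal Aw(s)=\int w(s+y)\pi_\gamma(y)\,dy-w(s)-G'(\gamma)w'(s),$$

where the last term is omitted if $\gamma=\gamma_*$. For $\operatorname{Re}z<1-\gamma$ we have $\mathcal Ae^{zs}=P(z)e^{zs}$, with

$$P(z)=(1-z)\frac{g(\gamma+z)}{g(\gamma)}-1-G'(\gamma)z=\int(e^{zy}-1-zy)\,\pi_\gamma(y)\,dy.\tag{10}$$

**Lemma A.6.** *We have $P(z)>0$ for real $z\ne0$, $z<1-\gamma$. There is $\nu\in(0,\lambda/3)$ such that the only zero of $P$ in the strip $-1-3\nu\le\operatorname{Re}z\le3\nu$ is a double zero at the origin. In this strip $|P(z)|\ge1/2$ for large $|z|$.*

**Proof.** The integral in (10) proves positivity and shows that the zero at the origin is exactly double. On vertical strips the Gamma term in (10) tends to zero as $|\operatorname{Im}z|\to\infty$, while $|1+G'(\gamma)z|\ge|\operatorname{Im}z|/|z|$. This proves the last assertion and leaves finitely many zeros in $-2\le\operatorname{Re}z\le\lambda$.

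By conjugation, it remains to exclude zeros $z=-w$ with $0\le\operatorname{Re}w\le1$ and $\omega=\operatorname{Im}w>0$. Put $\alpha=1-\gamma$, $\beta=1/\alpha\ge1$ and $\mu=-G'(\gamma)$. The equation $P(-w)=0$ reads

$$\frac{1+w}{1+\beta w}R(w)=1+\mu w,\qquad R(w)=L^{-w}\frac{\Gamma(1+\alpha+w)}{\Gamma(1+\alpha)}.\tag{11}$$

Write $b=1+\alpha+\operatorname{Re}w\in(1,3]$.

*Case $\omega\ge2.6$.* Log-convexity gives $\Gamma(b)/\Gamma(1+\alpha)\le2$. The product

$$\left|\frac{\Gamma(b+i\omega)}{\Gamma(b)}\right|^2=\prod_{j\ge0}\left(1+\frac{\omega^2}{(b+j)^2}\right)^{-1}$$

increases in $b$ and decreases in $\omega$. Using $|\Gamma(3+i\omega)|^2=(4+\omega^2)(1+\omega^2)\pi\omega/\sinh(\pi\omega)$, we get

$$|R(w)|\le|\Gamma(3+2.6i)|/L<0.90.$$

But $|1+w|\le|1+\beta w|$ and $|1+\mu w|\ge\omega/|w|>0.93$, so (11) fails.

*Case $0<\omega\le2.6$.* For real $t$ let $\vartheta(t)=\arg(1+tw)\in(-\pi,\pi)$, so that $\vartheta'(t)=\omega/|1+tw|^2$. An argument of the quotient of the two sides of (11) is

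$$\Theta=\operatorname{Im}\log R(w)+\vartheta(1)-\vartheta(\beta)-\vartheta(\mu).$$

We show that $0<\Theta<2\pi$, which contradicts (11).

Binet's formula states that $\psi(z)=\log z-1/(2z)-\int_0^\infty h(t)e^{-tz}dt$, where $h(t)=1/2-1/t+1/(e^t-1)\in[0,t/12]$. Hence $\operatorname{Re}\psi(z)\le\log|z|+1/12$ for $\operatorname{Re}z\ge1$. By Jensen's inequality,

$$\operatorname{Im}\log R(w)=\int_0^\omega\{\operatorname{Re}\psi(b+it)-\log L\}\,dt\le\omega\Big\{\tfrac12\log\big(9+\tfrac{\omega^2}3\big)+\tfrac1{12}-\log L\Big\}\le1.661\,\omega.$$

Also $\vartheta(1)\le\vartheta(\beta)$ and $\vartheta(\mu)>\arg w-\pi\ge\arctan\omega-\pi$. Thus

$$\Theta<\pi+1.661\,\omega-\arctan\omega<\pi+3.12<2\pi.$$

For the lower bound put $J(t)=t\omega-\vartheta(t)$. On $[0,\infty)$ this function is convex and strictly increasing, with $J(0)=0$. For $t\ge0$ we have $J(-t)\ge-J(t)$, because $|1-tw|\le|1+tw|$. Note that

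$$\mu=1-\beta+\psi(1+\alpha)-\log L>\tfrac12-\beta.$$

This expression for $\mu$ and the Weierstrass product for $\Gamma$ give

$$\Theta=\sum_{j\ge1}J\Big(\frac1{j+\alpha}\Big)+J(\beta)-J(1)+J(\mu).$$

By convexity, $J(\mu)\ge-J(\beta-\frac12)\ge-J(\frac12)-J(\beta)+J(1)$. The first term of the sum is at least $J(\frac12)$ and the others are positive. Hence $\Theta>0$. □

With this $\nu$, put $V(s)=e^{2\nu s}+e^{-(1+2\nu)s}$.

**Lemma A.7.** *Let $u\in\mathcal U$ satisfy $u'(x)\to\gamma$ as $x\to\infty$. Let $x_j\to\infty$ and $0<c_j\to0$, and let $\ell_j\in\mathcal U$ be affine with slopes $\gamma_j\to\gamma$. Put $w_j(s)=(u-\ell_j)(x_j+s)/c_j$. Suppose that $|w_j|\le CV$ and that, for some $b\in\mathbb R$ and $\rho\in[-1,0)$,*

$$\mathcal Gu(x_j+s)/c_j\to be^{\rho s}\quad\text{locally uniformly}.$$

*Then a subsequence of $w_j$ converges locally uniformly to $-be^{\rho s}/P(\rho)$ plus an affine function. If $\gamma\ne\gamma_*$, the derivatives also converge locally uniformly.*

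**Proof.** By Lemma A.2, the functions

$$f_j(s)=\frac{(Nu-N\ell_j)(x_j+s)}{c_j}=\int w_j(s+y)\,\Pi_{j,s}(dy)$$

and their derivatives are locally bounded, uniformly in $j$. Pass to a subsequence with $f_j\to f$ locally uniformly. Since $\mathcal G\ell_j=0$,

$$w_j+\frac{G(\gamma_j+c_jw_j')-G(\gamma_j)}{c_j}=f_j+\frac{\mathcal Gu(x_j+\cdot)}{c_j}\longrightarrow\tilde f:=f+be^{\rho s}.\tag{12}$$

Suppose that $G'(\gamma)\ne0$. The second term on the left is $(G'(\gamma)+o(1))w_j'$, locally uniformly. Thus the $w_j'$ are locally bounded, and a further subsequence of $w_j$ converges locally uniformly to some $w$. Then (12) gives $w_j'\to(\tilde f-w)/G'(\gamma)=w'$.

Suppose that $G'(\gamma)=0$. Let $s_j\to s$ and fix a large $K$. Let $s_j^*$ maximize $w_j-K(\cdot-s_j)^2$ on $[s_j-1,s_j+1]$. Then $|s_j^*-s_j|\le C/\sqrt K<1$. By Lemma A.3(a),

$$w_j(s_j)\le w_j(s_j^*)\le\tilde f(s_j^*)-\frac{G(\gamma_j+2c_jK(s_j^*-s_j))-G(\gamma_j)}{c_j}+o(1).$$

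The fraction tends to zero. Letting $j\to\infty$ and then $K\to\infty$ gives $\limsup w_j(s_j)\le\tilde f(s)$. Minimizing $w_j+K(\cdot-s_j)^2$ gives the reverse bound for the lower limit. Hence $w_j\to w:=\tilde f$ locally uniformly.

In both cases, the densities $p_\theta$ defining $\Pi_{j,s}$ converge to $p$, because $u'\to\gamma$ and $\gamma_j\to\gamma$. By (9), $\Pi_{j,s}$ converges weakly to $\pi_\gamma(y)\,dy$. The moment bound in Lemma A.2 gives uniform integrability, so $f(s)=\int w(s+y)\pi_\gamma(y)\,dy$. Therefore $w_0=w+be^{\rho s}/P(\rho)$ satisfies $\mathcal Aw_0=0$ and $|w_0|\le CV$.

Let $\chi$ be smooth with compact support, and write $\tilde\chi(z)=\int e^{zs}\chi(s)\,ds$. By Lemma A.6, $z^2\tilde\chi(z)/P(z)$ is analytic and rapidly decreasing in the strip of that lemma. Fourier inversion on its two boundary lines shows that this function is the transform of a smooth $\phi$ with

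$$|\phi(s)|+|\phi'(s)|\le C\min\{e^{-3\nu s},e^{(1+3\nu)s}\}.$$

Comparing transforms gives $\pi_\gamma*\phi-\phi+G'(\gamma)\phi'=\chi''$. Hence $\int w_0\chi''=\int\phi\,\mathcal Aw_0=0$, all integrals converging absolutely. Since $\chi$ is arbitrary, $w_0$ is affine. □

## Appendix B. Proofs of main results

Throughout, $u$ and $v$ are given by (7). A *profile* is a locally uniform limit of $u(x_j+\cdot)-u(x_j)$ with $x_j\to\infty$.

**Proof of Theorem 3.1.** Suppose first that every profile is affine. By (6), every sequence tending to infinity has a subsequence $x_j$ along which, for some $\gamma$,

$$u'(x_j+s)\to\gamma,\qquad v(x_j+s)-v(x_j)\to\gamma s,\qquad\mathcal Gu(x_j)\to0,\tag{13}$$

locally uniformly in $s$. With Lemma A.1 this gives (i) and (iv). Clearly (i) implies (ii), and (iv) implies (iii). It remains to show that each of (ii) and (iii) makes every profile $u_\infty$ affine.

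Under (ii), the points $y_n=\log t_n$ tend to infinity and $y_{n+1}-y_n\to0$. For every $s$ we can therefore choose $n_j$ with $y_{n_j}-x_j\to s$. By (6), $\mathcal Gu_\infty=0$ almost everywhere, and Lemma A.5 applies.

Under (iii), $v_\infty=u_\infty-u_\infty'$ satisfies $v_\infty(s+h)+v_\infty(s-h)=2v_\infty(s)$ for every $h$ and almost every $s$. Its second distributional derivative vanishes, so it is affine. As $u_\infty$ is Lipschitz, it is affine too. □

**Proof of Theorem 3.2.** Condition (3) implies $\Delta\to0$. By (13), $\{u(x+R)-u(x)\}/R-u'(x)\to0$ for each $R>0$. Condition (3) and Lemma A.1 also give $\sum_{j\ge0}e_j<\infty$. Lemma A.4 now yields

$$\limsup_{x,x'\to\infty}|u'(x)-u'(x')|\le C/R.$$

Since $R$ is arbitrary, $H$ converges. Regular variation follows from Theorem 3.1(iv). □

**Proof of Theorem 3.3.** (i) By Theorem 3.2, $u'(x)\to\gamma$ for some $\gamma$. Put $\alpha(x)=a(e^{x\vee x_1})$, with $x_1$ large. Then $|\mathcal Gu|\le C\alpha$ on $\mathbb R$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give, for $x\ge x_1$,

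$$\frac{\alpha(x+s)}{\alpha(x)}\le\begin{cases}Ce^{\rho s/2},&s\ge0,\\ Ce^{-(1+\nu)s},&s\le0.\end{cases}\tag{14}$$

Let $\ell_x$ be the chord of $u$ over $[x,x+2]$, extended to $\mathbb R$, and put $\omega(x)=\sup_{[x,x+2]}|u-\ell_x|$. The function $\omega$ is bounded and tends to zero at $+\infty$. Comparing two consecutive chords on $[x+1,x+2]$ gives

$$|(\ell_{x+1}-\ell_x)(x+s)|\le C(1+|s|)\{\omega(x)+\omega(x+1)\}.\tag{15}$$

We claim that $\omega=O(\alpha)$. Otherwise the finite numbers $K_j=\sup\omega/(\alpha+1/j)$ tend to infinity. Choose $x_j$ with

$$c_j:=\omega(x_j)\ge\tfrac12K_j\{\alpha(x_j)+1/j\}.$$

Then $\alpha(x_j)=o(c_j)$, so $x_j\to\infty$ and $c_j\to0$. By (14), $\omega(x_j+s)\le Cc_j\max\{1,e^{-(1+\nu)s}\}$. Summing (15) shows that $w_j(s)=(u-\ell_{x_j})(x_j+s)/c_j$ satisfies

$$|w_j(s)|\le C(1+s^2)\max\{1,e^{-(1+\nu)s}\}\le CV(s).$$

Lemma A.7 with $b=0$ gives an affine subsequential limit. It vanishes at $0$ and $2$, but its absolute value has maximum one on $[0,2]$. This contradiction proves the claim.

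By (14) and (15), the chords $\ell_i$, $i\in\mathbb N$, now converge to an affine function $\ell$ of slope $\gamma$, and $u-\ell=O(\alpha)$ at $+\infty$. Since $u-\ell$ is Lipschitz, (14) gives $|(u-\ell)(x+s)|\le C\alpha(x)V(s)$ for all $s$ and all large $x$. Lemma A.2 then gives $Nu-N\ell=O(\alpha)$. From the identity

$$\mathcal Gu=(u-\ell)+\{G(u')-G(\gamma)\}-(Nu-N\ell)\tag{16}$$

we obtain $G(u')-G(\gamma)=O(\alpha)$. Hence $u'-\gamma=O(\alpha)$ if $\gamma\ne\gamma_*$. Since $G''>0$, we get $u'-\gamma=O(\sqrt\alpha)$ if $\gamma=\gamma_*$. The expansion of $U$ follows from $v=u-u'$, and $\gamma>0$ because $U$ is unbounded.

(ii) Put $\ell(x)=\log C_U+\gamma(x+1)$, so that $v=\ell-\gamma+O(\alpha)$. By (7) and (14), both $u-\ell$ and $u'-\gamma$ are $O(\alpha)$. As above, $Nu-N\ell=O(\alpha)$. Now use (16) and Lemma A.1.

(iii) Put $y_1=1$, $l_j=e^{\rho y_j/2}$ and $y_{j+1}=y_j+l_j$. Then $y_j\to\infty$. For $x\ge1$ define $\log U(e^x)=\gamma_*x+w(x)$, where

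$$w(x)=\frac{\gamma_*l_j}{4\pi}\sin\frac{2\pi(x-y_j)}{l_j},\qquad y_j\le x\le y_{j+1}.$$

Since $|w'|\le\gamma_*/2$, this is the upper part of the quantile function of a continuous integrable law. The stated upper limit is positive and finite.

The integral of $w$ over each block is zero, so $\int_1^xw=O(e^{\rho x})$. With $\ell(x)=\gamma_*(x+1)$, integration by parts in (7) gives $u-\ell=O(e^{\rho x})$. Consequently $u'-\gamma_*=O(e^{\rho x/2})$, and $\mathcal C_0$ holds. Because $G'(\gamma_*)=0$, all three terms in (16) are $O(e^{\rho x})$. □

**Proof of Theorem 3.4.** By (10), $B(\gamma,\rho)=-P(\rho)/\{\rho(1-\rho)\}$, which is positive.

For $\rho<0$, Condition $\mathcal C_2(\gamma,\rho,A)$ is equivalent to regular variation of $|A|$ with index $\rho$, together with

$$U(t)=C_Ut^\gamma\{1+A(t)/\rho+o(A(t))\}\tag{17}$$

for some $C_U>0$; see de Haan and Ferreira (2006, Section 2.3 and Theorem B.2.2).

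(i) Take $\ell$ as in the proof of Theorem 3.3(ii), and write $A$ for $A(e^x)$. By (17) and dominated convergence,

$$u-\ell\sim\frac A{\rho(1-\rho)},\qquad u'-\gamma\sim\frac A{1-\rho}.$$

The convergence of $\Pi_x$ used in Lemma A.7 gives $Nu-N\ell\sim(u-\ell)\int e^{\rho y}\pi_\gamma(y)\,dy$. Substituting in (16) gives $\mathcal Gu\sim B(\gamma,\rho)A$. The error $O(e^{-x})$ in Lemma A.1 is $o(A)$ because $\rho>-1$.

(ii) The proof of Theorem 3.3(i), with $a=|\Delta|$, gives $H\to\gamma\in(0,1)$ and an affine $\ell$ with $(u-\ell)(x)=O(|\Delta(e^x)|)$. Suppose that $\gamma\ne\gamma_*$. Put $A=\Delta/B(\gamma,\rho)$ and let $\varsigma$ be its eventual sign.

For any $x_j\to\infty$, apply Lemma A.7 with $\ell_j=\ell$, $c_j=|A(e^{x_j})|$ and $b=\varsigma B(\gamma,\rho)$. The limit is $O(e^{\rho s})$ as $s\to\infty$, so its affine part vanishes. It therefore equals $w(s)=\varsigma e^{\rho s}/\{\rho(1-\rho)\}$. The derivatives converge as well, and along the subsequence

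$$\frac{v(x_j)-\ell(x_j)+\gamma}{A(e^{x_j})}\to\varsigma\{w(0)-w'(0)\}=\frac1\rho.$$

The limit does not depend on the sequence, which proves (17). □

**Proof of Theorem 4.1.** Write $\varepsilon_i=U(e^{E_i})$ with independent standard exponential variables $E_i$, enlarging the probability space if necessary. Put $x_n=\log(n/k)$ and $T_n=E_{n-k,n}$. Then $T_n=x_n+O_{\mathbb P}(k^{-1/2})$. When $\delta_n<1$, the maps $y\mapsto y\pm\delta_n(1+|y|)$ are increasing, so

$$|\widehat\varepsilon_{i,n}-\varepsilon_{i,n}|\le\delta_n(1+|\varepsilon_{i,n}|),\qquad1\le i\le n.\tag{18}$$

*The indirect estimator.* Given $T_n$, the $k$ excesses over $T_n$ are distributed as an ordered standard exponential sample. On $\{T_n\ge x_0\}$, the Hill estimator computed from the $\varepsilon_i$ thus has conditional mean $u'(T_n)$. By (5), its conditional variance is at most $C/k$. By (18), passing to residuals changes the logarithms of the top $k+1$ order statistics by $O_{\mathbb P}(\delta_n)$, uniformly. Since $Nu$ is Lipschitz, Lemma A.1 yields

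$$\log\big(\widehat\xi^Q_{\tau_n}/\xi_{\tau_n}\big)=\mathcal Gu(T_n)+O_{\mathbb P}\big(k^{-1/2}+k/n+\delta_n\big).\tag{19}$$

Under $\mathcal C_{\rm loc}$, this tends to zero by Theorem 3.1. Conversely, consistency implies $|T_n-x_n|+|\mathcal Gu(T_n)|\xrightarrow{\mathbb P}0$. There are then deterministic $y_n$ with $y_n-x_n\to0$ and $\mathcal Gu(y_n)\to0$. As $x_{n+1}-x_n\to0$, statement (ii) of Theorem 3.1 holds with $t_n=e^{y_n}$.

*The direct estimator.* First compute it from the $\varepsilon_i$. The weight $h_j=(1-j/n)^{r-1}$ of $\varepsilon_{n-j,n}$ satisfies $h_{\lfloor ky\rfloor}\to e^{-Ly}$ and, for large $n$, $h_j\le e^{-j/(2k)}$. In particular $\sum_jh_j\sim k/L$. With probability tending to one, replacing $\varepsilon_i$ by $e^{v(E_i)}$ affects only ranks $j\ge cn$. It changes the estimator by $O_{\mathbb P}\{(n/k)e^{-cn/(2k)}\}=o_{\mathbb P}(1)$.

From any subsequence extract a further one along which $u(x_n+\cdot)-u(x_n)$ converges to a profile $u_\infty$. The nonincreasing functions

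$$Z_n(y)=\exp\{v(E_{n-\lfloor ky\rfloor,n})-u(x_n)\},\qquad0<y<n/k,$$

converge in probability to $e^{v_\infty(-\log y)}$ for all but countably many $y$.

To control small $y$, fix $\delta\in(0,1)$ and put $z=e^{v(x_n-\log\delta)}$. The sum of the $\lceil k\delta\rceil$ largest $e^{v(E_i)}$ is at most $\lceil k\delta\rceil z+\sum_i(e^{v(E_i)}-z)_+$. By (5), this gives $\mathbb E\int_0^\delta Z_n\le C\delta^{1-\bar\gamma}$ for large $n$. Monotonicity of $Z_n$ and the bound on the weights control the rest of the integral. The estimator divided by $e^{u(x_n)}$ therefore converges in probability to

$$\int_0^\infty e^{v_\infty(-\log y)}Le^{-Ly}\,dy=e^{Nu_\infty(0)}.$$

By Lemma A.1, $\xi_{\tau_n}e^{-u(x_n)}$ has the same limit. The same argument shows that the weighted mean of the $|\varepsilon_{i,n}|$ is $O_{\mathbb P}(\xi_{\tau_n})$. By (18), using residuals adds a relative error $O_{\mathbb P}(\delta_n)$. The direct estimator is thus consistent, and the remaining equivalence follows. □

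**Proof of Theorem 4.2.** Here $\rho\in[-1,0)$, $e^{\rho x_n}\asymp k^{-1/2}$ and $k/n=O(k^{-1/2})$. By (19), statement (4) is equivalent to $\mathcal Gu(T_n)=O_{\mathbb P}(k^{-1/2})$. Sufficiency follows from Theorem 3.3(ii). The law in Theorem 3.3(iii) also satisfies (4), which proves the last assertion.

Conversely, assume (4). There are deterministic $y_n$ with

$$|y_n-x_n|+|\mathcal Gu(y_n)|=O(k^{-1/2}).$$

Since $x_{n+1}-x_n=O(1/k)$, every large $x$ lies in an interval $[y,y']=[y_n,y_{n+1}]$ of length $O(e^{\rho x})$, with $\mathcal Gu=O(e^{\rho x})$ at both ends. As $u-Nu$ is Lipschitz,

$$G(u'(y'))-G(u'(y))=O(e^{\rho x}).$$

Theorem 4.1 and (13) give $u'(y')-u'(y)\to0$. These values stay away from $\gamma_*$, so $u'(y')-u'(y)=O(e^{\rho x})$. Hence $v(y')-v(y)=O(e^{\rho x})$. Since $v$ is monotone, the same bound holds for $v(x)-v(y)$, and then for $u'(x)-u'(y)$. It follows that $\mathcal Gu(x)=O(e^{\rho x})$. Lemma A.1 and Theorem 3.3(i) finish the proof. □

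**Proof of Corollary 4.1.** Omit the argument $\boldsymbol x$. Since $\xi_{\tau_n}\to\infty$,

$$\frac{\bar m+\bar\sigma\widehat\xi_{\tau_n}}{m+\sigma\xi_{\tau_n}}-1=(1+o_{\mathbb P}(1))\left(\frac{\widehat\xi_{\tau_n}}{\xi_{\tau_n}}-1\right)+O_{\mathbb P}\big(|\bar m-m|+|\bar\sigma-\sigma|\big).$$

Both assertions follow. □
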